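# The Efficiency Bound for Normal Inference after Active Experimentation with an Unknown Enrollment Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In active experimentation, a model trained on observational logs and earlier trial outcomes decides who enters a randomized trial. Normal confidence intervals are usually justified by assuming that the resulting design stabilizes. We determine what is possible without this assumption when the analysis must hold for every enrollment rule that a protocol permits. Outcomes are binary, randomization is 1:1, and the conditional treatment effect is linear in a fixed number $d$ of bounded features.

For every uniformly well-conditioned protocol, we give a necessary and sufficient condition for an asymptotically normal estimator to attain a prescribed standard error, uniformly over rules and outcome laws. We then solve this condition for i.i.d. pools that satisfy a small-ball bound and are less than half enrolled. If units are chosen one at a time and $d\ge3$, the efficient information per unit for $q^\top\theta$ is $\int_0^1(q^\top\Sigma(u)^{-1}q)^{-1}du$, where $\Sigma(u)$ is the second moment of the features enrolled at time $u$. If $d\ge2$ and a fixed fraction of the pool is enrolled in $K$ equal rounds, the optimal worst-case standard error with budget $B$ has order $K/\sqrt B$, although least squares has error $O(1/\sqrt B)$. For one-at-a-time enrollment, we also characterize the pools that admit an exactly unbiased estimator.

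## 1. Introduction

Randomized controlled trials (RCTs) give reliable information about conditional average treatment effects (CATEs), but each participant is costly. Observational logs are cheap and may be confounded. Gao et al. (2026) combine the two through a division of labor. A neural acquisition score, built from the log and updated as outcomes arrive, selects units from a pool. The effect is then estimated from the randomized data.

The appeal of this division is that the analyst need not understand the score. The estimator analyzed by Gao et al. does not use it. They state that least squares is unbiased under arbitrary adaptive enrollment, and they prove asymptotic normality when the normalized information matrix has a deterministic limit.

That stability assumption goes back to Lai and Wei (1982). It concerns all the designs that the rule might have produced, so one completed trial cannot verify it. Several debiasing methods replace it by other sufficient conditions. This leaves a basic question: *if the enrollment rule is treated as a black box, when does any estimator support normal inference, and how small can its standard error be?*

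We answer this question through a modified Cramér–Rao argument. The classical argument perturbs the parameter in a fixed direction. When the rule is unknown, the direction may move as a martingale during the trial, because the score generated by its movement is also the score of a change in the rule. The moving direction can stay almost orthogonal to every enrolled unit, even when the final design is well conditioned. We prove that these martingales are the only obstruction.

In the model of Section 2, our contributions are as follows.

**(i)** For uniformly well-conditioned protocols, we characterize all attainable standard errors (Theorem 4.3). Estimators with predictable weights attain all of them. A consequence is a converse to the Lai–Wei theorem: if any method attains the fixed-design standard error, ordinary least squares is already valid near the null law (Corollary 4.4).

**(ii)** For regular i.i.d. pools that are less than half enrolled, we find the exact efficiency bound for sequential enrollment when $d\ge3$, and an estimator that attains it (Theorem 4.5). When $d\ge2$, we find the sharp dependence on batch size and forced exploration (Theorem 4.6).

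**(iii)** We characterize exact unbiasedness under sequential enrollment (Theorem 4.1). The result shows that the unbiasedness claim in Theorem 4.5(i) of Gao et al. fails, and that changing the estimator cannot restore it.

Section 2 states the problem and Section 3 gives the estimator. Section 4 presents the results, Section 5 gives examples, and Section 6 concludes. Appendix A discusses earlier work and Appendix B contains the proofs.

## 2. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\lambda\|_{L^2}=(\mathbb E\|\lambda\|^2)^{1/2}$, and $\Phi$ for the standard normal distribution function. Limits are taken as the budget $B\to\infty$ with $d$ fixed. We condition on the observational log and the candidate pool, and assume nothing about the log.

**Assumption 2.1 (Randomization and linear CATE).** A unit with covariates $X$ has features $\phi(X)\in\mathbb R^d$ with $\|\phi(X)\|\le1$. Once enrolled, it receives $T\sim\mathrm{Bern}(1/2)$ and produces $Y\sim\mathrm{Bern}(\mu_T(X))$, independently of the past and of other units. The means satisfy $\mu_1-\mu_0=\theta^\top\phi$ and are otherwise unrestricted.

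The pseudo-outcome $Z=(2T-1)(2Y-1)\in\{-1,1\}$ has mean $\theta^\top\phi(X)$. The target is $g=q^\top\theta$ for a fixed unit vector $q$. Up to scaling, this covers the CATE at a point, the average effect and a single coefficient.

The *local laws* $P_h$, for $\|h\|\le1$, have $\theta=h/\sqrt B$ and $\mu_0+\mu_1=1$. Under $P_h$, a value of $(T,Y)$ has probability $(1+Z\theta^\top\phi)/4$. Our lower bounds use only these laws.

**Protocols and rules.** The trial enrolls $B$ units in $K$ rounds of prescribed sizes, where $K$ may depend on $B$. A *path* $\omega=(\omega_1,\dots,\omega_K)$ lists the batches. A *protocol* is a finite set $\Omega$ of permitted paths. In the *sequential protocol* on a pool of size $N$, each round enrolls any one remaining unit.

A *rule* chooses each batch from the log, the pool, all earlier treatments and outcomes, and private randomness. Its path must lie in $\Omega$. In particular, following one fixed path is a rule.

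Let $\phi_t$ be the features of the $t$-th enrolled unit and $k(t)$ its round. Put
$$a_t=\phi_t/\sqrt B,\qquad V(\omega)=\sum_{t=1}^B a_ta_t^\top\preceq I .$$
Weights $w_t(\omega)$ are *predictable* if $w_t$ depends only on $\omega_1,\dots,\omega_{k(t)}$.

**Assumption 2.2 (Conditioning).** For some $\kappa>0$ and all large $B$, every permitted path has $V(\omega)\succeq\kappa I$.

**Assumption 2.3 (Regular pool; used in Section 4.3).** The pool consists of the first $N\to\infty$ terms of an i.i.d. sequence. For every unit vector $u$ and every $y>0$, $\mathbb P(|u^\top\phi|\le y)\le C_0y$.

Assumption 2.3 allows an intercept. Results that use it hold for almost every pool sequence. It implies Assumption 2.2 whenever a positive fraction of the pool is enrolled; see (8).

**Objective.** A *procedure* returns an estimate $\hat g$ and a standard error $\hat\sigma>0$. It may use the log, pool, protocol, realized path, trial data and independent randomness. It may not depend on the rule. It is *valid* if
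$$\sup_{\text{rules}}\ \sup_{\text{outcome laws}}\ \sup_z\left|\mathbb P\Big(\frac{\hat g-g}{\hat\sigma}\le z\Big)-\Phi(z)\right|\longrightarrow0. \tag{1}$$

A *profile* is a sequence of functions $s=s_B:\Omega\to[s_0,\infty)$, where $s_0>0$ is fixed. It is *attainable* if some valid procedure has $\sqrt B\hat\sigma\le s(\omega)$ with probability tending to one, uniformly over rules and outcome laws. It is *locally attainable* if both requirements hold over the local laws. We seek all attainable profiles.

## 3. Methodology

The estimator corrects least squares by a weighted sum of residuals, as in Deshpande et al. (2018). The weights must be predictable and must nearly cancel every direction except $q$.

> **Algorithm 1: Weighted estimation**
>
> **Input:** predictable weights with $\sum_tw_t^2\le1$, and a number $c(\omega)>0$.
>
> 1. Compute $\hat\theta=B^{-1/2}V^{-1}\sum_ta_tZ_t$. Let $\hat\tau_t$ be $\phi_t^\top\hat\theta$ clipped to $[-1,1]$.
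> 2. Set $\hat\rho^2=1-\sum_tw_t^2(1-\hat\tau_t^2)$, and draw an independent $\xi\sim N(0,1)$.
> 3. Return $\hat\sigma=1/(c\sqrt B)$ and $\hat g=q^\top\hat\theta+\hat\sigma\big[\sum_tw_t(Z_t-\phi_t^\top\hat\theta)+\hat\rho\,\xi\big]$.

The variable $\xi$ brings the total conditional variance up to one on every path.

**Lemma 3.1 (Validity).** *Under Assumptions 2.1 and 2.2, Algorithm 1 is valid if, uniformly over paths, $\max_t|w_t|\to0$ and $\|\sum_tw_ta_t-cq\|\to0$.*

**Tracking weights.** For sequential enrollment, fix an information target $I_0>0$ and a tuning parameter $\gamma>0$. Start from $\ell_1=q$ and compute
$$\tilde w_t=a_t^\top\ell_t,\qquad \ell_{t+1}=\ell_t-\gamma^{-1}\tilde w_t(I-qq^\top)a_t. \tag{2}$$
Set $w_t=\tilde w_t/\sqrt{I_0}$ while $\sum_{j\le t}\tilde w_j^2\le I_0$, and $w_t=0$ afterwards. Take $c=q^\top\sum_tw_ta_t+1/B$.

Recursion (2) is the constrained least-mean-squares filter of Frost (1972). Among vectors with $q^\top\ell=1$, it tracks the one about which recent enrollments say least.

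## 4. Theoretical Analysis

Assumption 2.1 holds throughout. All lower bounds use the following object.

A *design martingale* consists of a distribution $Q$ on $\Omega$ and an $\mathbb R^d$-valued $Q$-martingale $\lambda_k=\lambda_k(\omega_1,\dots,\omega_k)$, for $0\le k\le K$. Its *information* is
$$J(Q,\lambda)=\mathbb E_Q\sum_{t=1}^B\big(a_t^\top\lambda_{k(t)}\big)^2 .$$
For constant $\lambda$, this is the Fisher information at $P_0$ in direction $\lambda$.

### 4.1 Unbiasedness and finite-sample bounds

Consider the sequential protocol on a pool of $N\ge B$ nonzero feature vectors. Call a line through the origin *crowded* if it contains more than $N-B$ of them. Every rule must enroll a unit from every crowded line.

**Theorem 4.1 (Exact unbiasedness).** *An estimator of $q^\top\theta$ that is unbiased under every rule and outcome law exists if and only if $q$ lies in the span of the crowded lines. The condition remains necessary if unbiasedness is required only under the local laws.*

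Suppose $2\le d\le B<N$ and the features are in general position. Then every design has full rank and no line is crowded, so no estimator is unbiased under all rules. Randomized rules are mixtures of deterministic rules, so restricting to deterministic rules does not help.

This contradicts Theorem 4.5(i) of Gao et al. Their proof conditions on the completed design, which can depend on earlier outcomes. Their high-probability bound for positive ridge penalties is unaffected.

The next inequality is the quantitative counterpart for normal inference.

**Proposition 4.2 (Martingale information inequality).** *Let $B\ge2$. Suppose that the distance in (1), taken over all rules and the local laws, is at most $\varepsilon$. Let $(Q,\lambda)$ be a design martingale with $q^\top\lambda_K\ge0$ almost surely.*

*(a) If $\mathbb P(\sqrt B\hat\sigma\le s(\omega))\ge1-\varepsilon$ for every fixed path and local law, then*
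$$\mathbb E_Q\frac{q^\top\lambda_K}{s(\omega)}\le\sqrt{J(Q,\lambda)}+C\big(\sqrt\varepsilon+B^{-1/2}\big)\|\lambda_K\|_{L^2}, \tag{3}$$
*where $C$ depends only on $s_0$.*

*(b) If that probability is only required to be at least $1/2$, then (3) holds with its left side multiplied by a universal constant $c_*>0$.*

No form is imposed on the estimator or its standard error.

### 4.2 Asymptotic normality without stabilization

**Theorem 4.3 (Attainable standard errors).** *Under Assumption 2.2, the following are equivalent for every sequence of protocols and every profile $s$.*

1. *The profile is attainable.*
2. *The profile is locally attainable.*
3. *Every sequence of design martingales with $q^\top\lambda_K\ge0$ and bounded $\|\lambda_K\|_{L^2}$ satisfies*
$$\mathbb E_Q\big[q^\top\lambda_K/s(\omega)\big]\le\sqrt{J(Q,\lambda)}+o(1).$$
4. *There are predictable weights and numbers $c(\omega)\ge1/s(\omega)$ such that*
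$$\max_\omega\sum_tw_t^2\le1,\qquad\max_\omega\Big\|\sum_tw_ta_t-c(\omega)q\Big\|\to0 .$$

Condition 4 involves no outcomes and is a convex feasibility problem on the protocol. Hence no nonlinear correction or resampling scheme attains a profile that Algorithm 1 cannot attain.

The *fixed-design profile* is $s_*(\omega)=(q^\top V^{-1}q)^{1/2}$. The corresponding least-squares weights are $w_t^*=a_t^\top V^{-1}q/s_*$.

**Corollary 4.4 (A converse to Lai–Wei).** *Under Assumption 2.2, the following are equivalent.*

*(a) Some procedure attains $s_*$.*

*(b) Some predictable weights satisfy $\max_\omega\sum_t(w_t-w_t^*)^2\to0$.*

*(c) The statistic $\sqrt B\,q^\top(\hat\theta-\theta)/s_*$ is asymptotically standard normal, uniformly over rules and local laws.*

Thus, whenever least squares fails to be valid under the local laws, every valid replacement must exceed the fixed-design standard error on some paths.

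### 4.3 Efficiency bound and minimax optimality

For a positive semidefinite matrix $\Sigma$, define
$$\iota(\Sigma)=\min\{\lambda^\top\Sigma\lambda:\ q^\top\lambda=1\}.$$
This equals $(q^\top\Sigma^{-1}q)^{-1}$ when $\Sigma$ is invertible, and it defines that expression otherwise.

A sequence of paths $\omega_B^\circ$ has *information flow* $\Sigma(\cdot)$ if
$$\sum_{t\le uB}a_ta_t^\top\to\int_0^u\Sigma(v)\,dv\qquad\text{for every }u\in[0,1].$$
By Arzelà–Ascoli, every sequence has a subsequence with a flow.

**Theorem 4.5 (Exact efficiency bound).** *Consider the sequential protocol under Assumption 2.3, with $d\ge3$ and $B/N\to\beta\in(0,1/2)$. Let $\omega_B^\circ$ have flow $\Sigma(\cdot)$, and set*
$$\mathcal I=\int_0^1\iota(\Sigma(u))\,du .$$

*(a) Every locally attainable profile satisfies $\liminf_Bs_B(\omega_B^\circ)\ge\mathcal I^{-1/2}$, where $0^{-1/2}=\infty$.*

*(b) Algorithm 1 with the tracking weights is valid whenever $\gamma_B\to0$ and $B\gamma_B\to\infty$. If $0<I_0\le\mathcal I$, there is such a sequence $\gamma_B$, depending on $(\omega_B^\circ)$, for which $\limsup_B\sqrt B\hat\sigma\le I_0^{-1/2}$ along $\omega_B^\circ$.*

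Taking $I_0=\mathcal I$ shows that the bound is exact. For comparison, the information in a design known to be fixed is $\iota(\int_0^1\Sigma(u)du)$. This is at least $\mathcal I$ because $\iota$ is concave.

The formula has a simple interpretation. It is the information about $q^\top\theta$ when the other $d-1$ coefficients are free to drift over time. Those coefficients are in fact constant, but an analyst who does not know the rule cannot exploit their constancy for normal inference.

We next allow batches and forced exploration. In the *batched protocol*, each round enrolls $m\ge1$ freely chosen pool units and $n_0\ge0$ preassigned units. The preassigned units are additional i.i.d. draws, fixed before the trial. Thus $B=K(m+n_0)$.

**Theorem 4.6 (Rounds and exploration).** *Let Assumption 2.3 hold, with $d\ge2$ and $Km\le\beta_0N$ for a fixed $\beta_0<1/2$. Suppose that $Kn_0/B\to\eta$ and $m/N\to\zeta$. There are constants $C_1,C_2>0$, depending only on $C_0$ and $\beta_0$, such that:*

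*(a) If $\eta+\zeta>0$, the constant profile $C_2(\eta+\zeta^2)^{-1/2}$ is attainable.*

*(b) For any valid procedure, let $\bar s_B$ be the supremum of the median of $\sqrt B\hat\sigma$ over fixed paths and local laws. Then*
$$\liminf_B\bar s_B\ge C_1(\eta+\zeta^2)^{-1/2}.$$
*In particular, $\bar s_B\to\infty$ when $\eta=\zeta=0$.*

Without exploration, and at a fixed enrolled fraction $\beta$, we have $\zeta=\beta/K$. The optimal worst-case variance therefore has order $K^2/B$. The mean squared error of least squares is $O(1/B)$ uniformly in $K$, so the factor $K^2$ is the cost of normal calibration. Keeping that cost bounded as $K$ grows requires an exploration share bounded away from zero.

## 5. Examples

The examples are analytic; we report no numerical experiments.

**Stable protocols.** Suppose $V(\omega)$ converges uniformly to a matrix $\Sigma\succ0$. Replacing $V$ by $\Sigma$ in $w_t^*$ gives predictable weights. Corollary 4.4 then recovers the usual normal limit under the local laws.

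**Two rounds.** Round one enrolls $B/2$ units with features $(1,0)/\sqrt2$. Round two enrolls $B/2$ units, either all with features $(1,1)/\sqrt2$ or all with $(1,-1)/\sqrt2$. Let $q=(0,1)$. Both paths are well conditioned.

Give the paths equal probability, and take $\lambda_0=\lambda_1=(0,1)$ and $\lambda_2=(\mp1,1)$. Then $J=0$, so no bounded profile is attainable. If the two rounds are run in the opposite order, $w^*$ is predictable and $s_*$ is attainable. The possible final information matrices are the same in both protocols.

**Random and sorted enrollment.** Consider the setting of Theorem 4.5. A typical uniformly random path has constant flow, so nothing is lost.

Now suppose that the first feature is a constant $b_0\ne0$, and that units are enrolled in decreasing order of a score $b^\top\phi$, with $b$ not parallel to $e_1$. The limiting cutoff $y(u)$ is strictly decreasing. For almost every $u$, the matrix $\Sigma(u)$ annihilates $b-y(u)e_1/b_0$. Hence $\mathcal I=0$ whenever $q_1\ne0$, which includes every pointwise CATE and the average effect. An analyst who knew that this order had been fixed in advance could use least squares. The realized path does not supply that knowledge.

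## 6. Conclusion

For linear CATEs with binary outcomes and well-conditioned designs, design martingales determine exactly which normal inferences survive an unknown enrollment rule. For regular pools that are less than half enrolled, the characterization gives an explicit efficiency bound and a sharp trade-off between batch size and exploration.

The lower bounds do not exclude conservative intervals, or methods that use the rule or its enrollment probabilities. Our profiles are also uniform over outcome laws, so they do not measure gains at laws with smaller outcome variance. An explicit form of the bound for $d=2$, or for budgets of at least half the pool, remains open.

## Appendix A. Related Work

**(i) Sufficient conditions for normality.** Lai and Wei (1982) treat stable designs, and Christensen et al. (2023) develop likelihood asymptotics for adaptive designs. Deshpande et al. (2018), Khamaru et al. (2021) and Ying et al. (2023) use predictable weights. Zhang et al. (2020) combine batchwise regressions, which is the idea behind Theorem 4.6(a). Hadad et al. (2021) use known sampling probabilities. Algorithm 1 follows this literature. What we add is the converse for arbitrary procedures and the resulting sharp bounds.

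**(ii) Lower bounds for adaptive data.** Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) show that adaptivity can inflate estimation error by logarithmic or dimension-dependent factors. In our setting the estimation error is $O(B^{-1/2})$, and the obstruction concerns calibration. Hirano and Porter (2023) derive limit experiments for batched designs. Chen and Andrews (2023) show that using only the last batch is optimal for inference conditional on an unrestricted adaptive design. Our validity requirement is unconditional and allows all rounds to contribute.

**(iii) Unknown feedback.** Robustness to an unspecified adaptation rule is the principle behind flexible clinical trials (Fisher, 1998; Müller and Schäfer, 2001). In panel data, Chamberlain (2022) shows that feedback can destroy identification of average random coefficients. Bonhomme (2025) and Bonhomme, Dano and Graham (2025) study which moments remain valid under unrestricted feedback. These are the closest antecedents of Theorem 4.1. Our proofs also borrow optional decomposition and hedging duality from mathematical finance (Kramkov, 1996). The process in Lemma B.2 is modeled on Azéma's martingale.

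| Work | Restriction or requirement | Conclusion |
|---|---|---|
| Lai and Wei | Stable information | Least squares is normal |
| Online debiasing | Suitable predictable weights | A corrected estimator is normal |
| Chen and Andrews | Conditional validity | Optimal conditional inference |
| This paper | Validity for all rules in a well-conditioned protocol | All attainable profiles |

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Let $\tau_t=\theta^\top\phi_t$ and $e_t=Z_t-\tau_t$. Reveal each batch at the start of its round, and then reveal its outcomes one at a time. The $e_t$ are bounded martingale differences with conditional variances $1-\tau_t^2$. Therefore $\sqrt B(\hat\theta-\theta)=V^{-1}\sum_ta_te_t$ has second moment at most $\kappa^{-2}$. By definition,
$$\frac{\hat g-g}{\hat\sigma}=\sum_tw_te_t+\hat\rho\,\xi+\Big(cq-\sum_tw_ta_t\Big)^{\!\top}\sqrt B(\hat\theta-\theta).$$
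The last term tends to zero in probability, uniformly.

Put $v_t=\sum_{j\le t}w_j^2(1-\tau_j^2)$ and $\rho^2=1-v_B$. Since $|\hat\rho^2-\rho^2|\le2\|\hat\theta-\theta\|$, we may replace $\hat\rho$ by $\rho$. For fixed $y\in\mathbb R$, set
$$G_t=\exp\Big(iy\sum_{j\le t}w_je_j-\tfrac12y^2(1-v_t)\Big).$$
A conditional Taylor expansion gives $|\mathbb EG_t-\mathbb EG_{t-1}|\le C_y\mathbb E|w_t|^3$. These errors sum to $o(1)$ uniformly. Now $G_0=e^{-y^2/2}$, while $\mathbb EG_B$ is the characteristic function of $\sum_tw_te_t+\rho\xi$. Normality follows along every sequence of rules and outcome laws, which proves (1). ∎

### B.2 The score identity

Let $\psi\in[0,1]$ be a function of the path and the trial data. Let $f_\omega(h)$ be its mean under the fixed path $\omega$ and the law $P_h$. Put $S_k=\sum_{k(t)\le k}a_tZ_t$. The likelihood ratio of $P_h$ to $P_0$ is $\prod_t(1+Z_ta_t^\top h)$, so
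$$\nabla f_\omega(0)=\mathbb E_0[\psi S_K\mid\omega].$$

Given a design martingale, write $\mathbb E$ for expectation when $\omega\sim Q$ and the outcomes follow $P_0$. The pairs $(T_t,Y_t)$ are then i.i.d. uniform and independent of $\omega$.

**Lemma B.1.** *If no rule gives $\psi$ a $P_0$-mean larger than $\mathbb E\psi+\varepsilon$, then*
$$\Big|\mathbb E_Q\big[\lambda_K^\top\nabla f_\omega(0)\big]-\mathbb E\Big[\psi\sum_t(a_t^\top\lambda_{k(t)})Z_t\Big]\Big|\le\sqrt{2\varepsilon}\,\|\lambda_K\|_{L^2}. \tag{4}$$

*Proof.* Summation by parts gives
$$\lambda_K^\top S_K=\sum_t(a_t^\top\lambda_{k(t)})Z_t+D,\qquad D=\sum_{k=1}^K(\lambda_k-\lambda_{k-1})^\top S_{k-1}.$$
It remains to bound $\mathbb E[\psi D]$.

Let $\mathcal H_k$ contain the batches and data through round $k$, and let $\mathcal H_k^-=\mathcal H_{k-1}\vee\sigma(\omega_k)$. The $k$-th term of $D$ is $\mathcal H_k^-$-measurable and has mean zero given $\mathcal H_{k-1}$. Also $\mathrm{Cov}(S_{k-1}\mid\omega)\preceq I$. Hence
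$$\mathbb ED^2\le\sum_k\mathbb E\|\lambda_k-\lambda_{k-1}\|^2\le\|\lambda_K\|_{L^2}^2 .$$

Define $U_K=\psi$ and proceed backwards. Let $U_k^-$ be the average of $U_k$ over the data of round $k$. Let $U_{k-1}$ be the maximum of $U_k^-$ over the permitted choices of $\omega_k$. All these values lie in $[0,1]$, and $U_0$ is the largest mean of $\psi$ over rules.

Put $\Delta_k=U_{k-1}-U_k^-\ge0$ and $\Gamma=\sum_k\Delta_k$. Then
$$\psi=U_0+\sum_k(U_k-U_k^-)-\Gamma,$$
so $\mathbb E\Gamma\le\varepsilon$. Moreover,
$$\mathbb E\Big[\sum_{j\ge k}\Delta_j\,\Big|\,\mathcal H_k^-\Big]=U_{k-1}-\mathbb E[\psi\mid\mathcal H_k^-]\le1 .$$
Since $\Delta_k$ is $\mathcal H_k^-$-measurable, we obtain
$$\mathbb E\Gamma^2\le2\sum_k\mathbb E\Big[\Delta_k\sum_{j\ge k}\Delta_j\Big]\le2\varepsilon .$$

The terms of $D$ and the terms $U_k-U_k^-$ are martingale differences at distinct steps of the filtration $\mathcal H_0\subset\mathcal H_1^-\subset\mathcal H_1\subset\cdots$. They are therefore orthogonal. Thus $\mathbb E[\psi D]=-\mathbb E[\Gamma D]$, and Cauchy–Schwarz gives (4). ∎

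Design martingales may be constructed with auxiliary randomness. Indeed, replace $\lambda_k$ by $\mathbb E[\lambda_k\mid\omega_1,\dots,\omega_k]$. This preserves the martingale property, the sign condition and the left side of (3). By Jensen's inequality, it increases neither $J$ nor $\|\lambda_K\|_{L^2}$.

### B.3 Proof of Theorem 4.1

**Sufficiency.** Write $q=\sum_jv_j$, with $v_j$ on the $j$-th crowded line. Give the first enrolled unit on that line the weight $b_t$ defined by $b_t\phi_t=v_j$. Give all other units weight zero. These weights are bounded and predictable, and $\sum_tb_t\phi_t=q$ on every path. Hence $\sum_tb_tZ_t$ is unbiased.

**Necessity.** Suppose that $q$ is outside the span. Choose $\lambda_0$ orthogonal to all crowded lines, with $q^\top\lambda_0=1$. Keeping $\lambda=\lambda_0$, enroll units from crowded lines until each has exactly $N-B$ left. This takes at most $B$ steps.

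Before every subsequent step, more than $N-B$ units remain, and no line contains more than $N-B$ of them. So two remaining features $\phi',\phi''$ are not parallel. Their orthogonal complements together span $\mathbb R^d$. We can therefore write the current value as $(\lambda'+\lambda'')/2$, with $\lambda'\perp\phi'$ and $\lambda''\perp\phi''$. Enroll either unit with probability $1/2$ and move to the corresponding value.

This design martingale has $a_t^\top\lambda_t=0$ for every $t$. Suppose that $\hat g$ is unbiased under all rules and local laws. Average out its independent randomness. It is then a function on a finite set, so a nonconstant affine map takes it into $[0,1]$. Apply Lemma B.1 with $\varepsilon=0$. Since $\nabla f_\omega(0)$ is the same nonzero multiple of $q$ on every path, we obtain $\mathbb E_Q[q^\top\lambda_K]=0$. But this expectation equals $q^\top\lambda_0=1$. ∎

### B.4 Proof of Proposition 4.2

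We may assume $0<\varepsilon\le\min(0.1,s_0^2)$. Larger values are covered by increasing $C$, and $\varepsilon=0$ follows by a limit. Put $\delta=\sqrt\varepsilon$.

**Step 1: smoothness.** Fix a path, a unit vector $u$ and a function $\psi\in[0,1]$. Write $b_t=a_t^\top u$. For $0\le r\le1$,
$$\frac{d^2}{dr^2}f_\omega(ru)=\mathbb E_{ru}\Big[\psi\sum_{t\ne j}b_tb_jL_tL_j\Big],\qquad L_t=\frac{Z_t}{1+rb_tZ_t}.$$
The $L_t$ are independent and centered, with variances $(1-r^2b_t^2)^{-1}\le2$. Since $\sum_tb_t^2\le1$, Cauchy–Schwarz bounds the second derivative in absolute value by $3$.

**Step 2: a small standard error forces a large slope.** Let $W=(\hat g-g)/\hat\sigma$. Suppose $q^\top u\ge0$, and put $y=\delta q^\top u/s(\omega)\le1$. Under $P_{\delta u}$ we always have $\hat g/\hat\sigma\ge W$. When $\sqrt B\hat\sigma\le s(\omega)$, we have $\hat g/\hat\sigma\ge W+y$.

For (a), let $\psi$ be the conditional probability of $\hat g>0$ given the path and data. Then
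$$f_\omega(\delta u)\ge\Phi(y)-2\varepsilon\ge\tfrac12+\Phi'(0)y-y^2-2\varepsilon .$$

For (b), let $\psi$ be the conditional mean of $\Phi(\hat g/\hat\sigma)$. We have $|\mathbb E\Phi(W)-1/2|\le\varepsilon$. With probability at least $1/4$, both $|W|\le2$ and $\sqrt B\hat\sigma\le s(\omega)$. Hence
$$f_\omega(\delta u)\ge\tfrac12+\tfrac14\Phi'(3)y-\varepsilon .$$

In either case, the $P_0$-mean of $\psi$ is within $\varepsilon$ of $1/2$ under every rule. Step 1 now gives
$$u^\top\nabla f_\omega(0)\ge c_1\frac{q^\top u}{s(\omega)}-C\sqrt\varepsilon, \tag{5}$$
where $c_1=\Phi'(0)$ in (a) and $c_1=\Phi'(3)/4$ in (b).

**Step 3: the martingale bounds the slope.** Let $M=\sum_t(a_t^\top\lambda_{k(t)})Z_t$. We use the mean central limit theorem (Goldstein, 2010): for independent centered $\xi_t$ with total variance $v$, the Wasserstein distance from $\sum_t\xi_t$ to $N(0,v)$ is at most a universal constant times $\sum_t\mathbb E|\xi_t|^3/v$.

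Apply it conditionally on the path. Jensen's and Doob's inequalities then give
$$\mathbb E[\psi M]\le\mathbb EM_+\le\Phi'(0)\sqrt J+CB^{-1/2}\,\mathbb E\max_k\|\lambda_k\|\le\Phi'(0)\sqrt J+2CB^{-1/2}\|\lambda_K\|_{L^2}. \tag{6}$$

Apply (5) in the direction of $\lambda_K$, multiply by $\|\lambda_K\|$, and average over $Q$. Combine the result with (6) and with Lemma B.1 at tolerance $2\varepsilon$. Division by $\Phi'(0)$ proves both claims. ∎

### B.5 Proof of Theorem 4.3

The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows from Proposition 4.2(a).

**$3\Rightarrow4$.** Fix $\gamma>0$. For predictable $w$ and $c\ge1/s$, let $r=cq-\sum_tw_ta_t$. Define
$$v_B=\inf_{w,c}\max_\omega\Big[\sum_tw_t^2+\frac{\|r\|^2}\gamma\Big]=\max_Q\inf_{w,c}\mathbb E_Q\Big[\sum_tw_t^2+\frac{\|r\|^2}\gamma\Big].$$
The equality is the minimax theorem: the objective is continuous and convex in $(w,c)$, and linear in $Q$, which ranges over a simplex. Taking $w=0$ and $c=1/s$ shows that $v_B\le1/(\gamma s_0^2)$.

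Fix a maximizing $Q$. The objective is coercive in the variables attached to its support, so it has a minimizer. At that minimizer, put
$$\lambda_k=\gamma^{-1}\mathbb E_Q[r\mid\omega_1,\dots,\omega_k].$$
The first-order conditions, which hold $Q$-almost surely, are
$$w_t=a_t^\top\lambda_{k(t)},\qquad q^\top\lambda_K\ge0,\qquad(c-1/s)\,q^\top\lambda_K=0 .$$
Consequently,
$$v_B=J(Q,\lambda)+\gamma\|\lambda_K\|_{L^2}^2=\mathbb E_Q\Big[\lambda_K^\top\Big(\sum_tw_ta_t+r\Big)\Big]=\mathbb E_Q\frac{q^\top\lambda_K}{s(\omega)} .$$
In particular, $\|\lambda_K\|_{L^2}$ is bounded in $B$. Condition 3 gives $v_B\le\sqrt{v_B}+o(1)$, so $\limsup v_B\le1$.

Near-minimizers of the first expression for $v_B$ therefore satisfy $\sum_tw_t^2\le1+o(1)$ and $\|r\|^2\le\gamma(1+o(1))$ on every path. Let $\gamma\to0$ by a diagonal argument. Then divide the weights by a deterministic factor $1+o(1)$ to obtain $\sum_tw_t^2\le1$. This changes $r$ by $o(1)$, because $\|\sum_tw_ta_t\|\le(\sum_tw_t^2)^{1/2}$.

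**$4\Rightarrow1$.** Set to zero every weight with $|w_t|>B^{-1/4}$. This preserves predictability and changes $\sum_tw_ta_t$ by at most $B^{-1/2}B^{1/4}\sum_tw_t^2\le B^{-1/4}$. Lemma 3.1 applies, and $\sqrt B\hat\sigma=1/c\le s$. ∎

### B.6 Proof of Corollary 4.4

Put $u=V^{-1}q/s_*$. Then $\|u\|\le\kappa^{-1/2}$, $w_t^*=a_t^\top u$ and $\sum_t(w_t^*)^2=1$.

**(a)$\Rightarrow$(b).** The weights from Theorem 4.3 satisfy
$$\sum_tw_tw_t^*=cs_*+o(1)\ge1-o(1)$$
uniformly. Both weight vectors have norm at most one, so (b) follows.

**(b)$\Rightarrow$(c).** Rescale so that $\sum_tw_t^2\le1$. Choose positive $\delta_B\to0$ with $\sum_t(w_t-w_t^*)^2\le\delta_B$. Set $z_t=(a_t,w_t)$, $\tilde u=(u,-1)$ and $A=\delta_BI+\sum_tz_tz_t^\top$. Then $\tilde u^\top A\tilde u=O(\delta_B)$.

The $z_t$ are predictable and the $e_t$ are conditionally 1-sub-Gaussian. The self-normalized inequality of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-p$,
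$$\Big(\sum_tz_te_t\Big)^{\!\top}A^{-1}\Big(\sum_tz_te_t\Big)\le\log\det(A/\delta_B)+2\log(1/p).$$
Cauchy–Schwarz therefore gives
$$\sum_t(w_t^*-w_t)e_t=O_P\big(\sqrt{\delta_B\log(1/\delta_B)}\big)=o_P(1).$$
Under the local laws, $\max_t|w_t|\to0$ and $\sum_tw_t^2(1-\tau_t^2)\to1$. By B.1, $\sum_tw_te_t$ is asymptotically standard normal. The statistic in (c) equals $\sum_tw_t^*e_t$, so (c) follows.

**(c)$\Rightarrow$(a).** Statement (c) says that least squares locally attains $s_*$. Apply Theorem 4.3. ∎

### B.7 A martingale that sweeps the pool

Slabs form a VC class. Under Assumption 2.3, the uniform law of large numbers therefore gives, almost surely and uniformly over unit $u$ and $y>0$,
$$N^{-1}\#\{i\le N:\ |u^\top\phi(X_i)|\le y\}\le C_0y+o(1). \tag{7}$$
If $n/N\to b>0$, take $y=b/(4C_0)$. For large $N$, every set $A$ of $n$ pool units then satisfies
$$\frac1n\sum_{i\in A}\phi(X_i)\phi(X_i)^\top\succeq\frac{b^2}{32C_0^2}I. \tag{8}$$

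**Lemma B.2 (Sweep).** *Fix $\beta_0<1/2$. There are constants $D,C$, depending only on $C_0$ and $\beta_0$, such that the following holds almost surely for all large $N$. Let $u,u'$ be any orthonormal vectors. Suppose that any $t$ units have been removed, with $t+Km\le\beta_0N$. Then one can randomly enroll $K$ further batches of size $m$, without using outcomes, together with a martingale*
$$\lambda_k=u-R_ku',\qquad|R_k|\le D,$$
*such that $R_0$ is deterministic and $|\phi^\top\lambda_k|\le Cm/N$ for every unit of batch $k$.*

*Proof.* Put $\alpha=1/2-\beta_0$ and $D=4C_0/\alpha$. Set aside the units with $|u'^\top\phi|\le1/D$. By (7), there are at most $\alpha N/2$ of them. Sort the other available units by
$$r(\phi)=\frac{u^\top\phi}{u'^\top\phi}\in[-D,D].$$
Split them into a lower and an upper half, and let $R_0$ lie between the halves. For large $N$, each half has at least $Km+\alpha N/2$ units.

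Cut each half into consecutive blocks of $m$ units, discarding any remainder. The *width* of a block is the range of $r$ on it. If a half has $n$ blocks, then $n\ge K$ and $n-K+1\ge\alpha N/(2m)$. The widths sum to at most $2D$. Hence each of the $K$ narrowest blocks has width at most $4Dm/(\alpha N)$.

Keep these $K$ blocks in each half, and order each list from the middle outwards. Label each block by the value of $r$ at one of its units.

In round $k$, consider the first unused block of each list. Their labels lie on opposite sides of $R_{k-1}$, allowing equality. Choose between them with probabilities that give the chosen label mean $R_{k-1}$, and call that label $R_k$. Neither list can run out. For each unit of the chosen block,
$$|\phi^\top\lambda_k|=|u'^\top\phi|\,|r(\phi)-R_k|\le\frac{4Dm}{\alpha N}.\qquad∎$$

### B.8 Proof of Theorem 4.5

**Part (a), Step 1: choosing directions.** Fix $\varepsilon>0$. There is a step function $\nu:[0,1]\to\mathbb R^d$ with $q^\top\nu=1$ and
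$$\int_0^1\nu(u)^\top\Sigma(u)\nu(u)\,du\le\mathcal I+\varepsilon .$$
To see this, enumerate a dense subset of $\{\lambda:q^\top\lambda=1\}$, starting with $q$. Minimize $\lambda^\top\Sigma(u)\lambda$ over its first $n$ points. By dominated convergence, the integral of this minimum tends to $\mathcal I$. Since $\Sigma$ is bounded, the finitely valued minimizer can then be approximated by a step function with the same values.

Let $\nu_1,\dots,\nu_L$ be its successive values. Divide $\omega_B^\circ$ into the corresponding time windows, with information matrices $V_1,\dots,V_L$.

**Step 2: continuations with negligible information.** Fix $\beta_0\in(\beta,1/2)$ and $\delta\perp q$. We claim that any proper initial segment of a path can be continued with a martingale that starts at $\delta$, stays in $q^\perp$, is bounded by $C\|\delta\|$, and has information $O(\|\delta\|^2/N^2)$.

Since $d\ge3$, there is a plane $\Pi\subset q^\perp$ containing $\delta$. Apply Lemma B.2 with $m=1$ and an orthonormal basis of $\Pi$. Call the initial value $y_1$; it satisfies $1\le\|y_1\|\le1+D$. Apply the lemma again in $\Pi$, now with $u'=y_1/\|y_1\|$, and call the initial value $y_2$.

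The component of $y_2$ orthogonal to $y_1$ has length one, and $\|y_2\|\le1+D$. Hence $\delta=(b_1y_1+b_2y_2)/2$ with $|b_1|,|b_2|\le C\|\delta\|$. Choose either sweep with probability $1/2$, and multiply its martingale by the corresponding $b_i$. This proves the claim.

**Step 3: changing direction along the target path.** Fix $p\in(0,1)$. Follow $\omega_B^\circ$, using the value $(1-p)^{-(j-1)}\nu_j$ in window $j$. At the start of each window $j\ge2$, branch off permanently with probability $p$. On that branch, use Step 2 with
$$\delta_j=p^{-1}(1-p)^{-(j-2)}(\nu_{j-1}-\nu_j)\in q^\perp .$$
This defines a martingale, because
$$(1-p)\cdot(1-p)^{-(j-1)}\nu_j+p\,\delta_j=(1-p)^{-(j-2)}\nu_{j-1}.$$
It is bounded uniformly in $B$.

On every side branch, $q^\top\lambda_K=0$. The main branch has probability $(1-p)^{L-1}$, and on it $q^\top\lambda_K=(1-p)^{-(L-1)}$. Therefore
$$\mathbb E\frac{q^\top\lambda_K}{s(\omega)}=\frac1{s(\omega_B^\circ)},\qquad J\le(1-p)^{-L}\sum_j\nu_j^\top V_j\nu_j+o(1).$$
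Proposition 4.2(a) and the remark after Lemma B.1 give
$$\limsup_Bs(\omega_B^\circ)^{-2}\le(1-p)^{-L}(\mathcal I+\varepsilon).$$
Let $p\to0$ and then $\varepsilon\to0$.

**Part (b), Step 1: validity.** Assumption 2.2 follows from (8). Define
$$r_t=(I-qq^\top)\sum_{j\le t}\tilde w_ja_j,\qquad b_t=q^\top\sum_{j\le t}\tilde w_ja_j,\qquad W_t=\sum_{j\le t}\tilde w_j^2 .$$
By (2), $\ell_t=q-r_{t-1}/\gamma$, so $a_t^\top r_{t-1}=\gamma(a_t^\top q-\tilde w_t)$. Expanding $\|r_t\|^2-\|r_{t-1}\|^2$ and summing gives
$$\frac{\|r_t\|^2}\gamma+\Big(2-\frac1{\gamma B}\Big)W_t\le2b_t\le2\sqrt{W_t}. \tag{9}$$
If $\gamma B\ge1$, then on every path
$$\|r_t\|\le\sqrt\gamma,\qquad\|\ell_t\|\le1+\gamma^{-1/2},\qquad b_t\ge\Big(1-\frac1{2\gamma B}\Big)W_t .$$
Hence $c>0$, $\max_t|w_t|\to0$, and
$$\Big\|\sum_tw_ta_t-cq\Big\|\le\sqrt{\gamma/I_0}+1/B\to0 .$$
Lemma 3.1 proves validity.

**Step 2: precision.** First hold $\gamma$ fixed. The vectors $\ell_t$ are bounded, and $\|\ell_{t+1}-\ell_t\|=O(1/B)$. Along any subsequence, there is therefore a further subsequence on which $\ell_{1+\lfloor uB\rfloor}$ converges uniformly to a continuous function $\ell(u)$ with $q^\top\ell(u)=1$. On the paths $\omega_B^\circ$, along that subsequence,
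$$W_B\to\int_0^1\ell(u)^\top\Sigma(u)\ell(u)\,du\ge\mathcal I .$$
Thus $\liminf W_B\ge\mathcal I$ for every fixed $\gamma$. A diagonal choice gives $\gamma_B\to0$ and $B\gamma_B\to\infty$ with the same conclusion.

Let $n$ be the last index with $W_n\le I_0$. Since $I_0\le\mathcal I$ and $\max_t|\tilde w_t|\to0$, we have $W_n\to I_0$. By (9), $c\ge b_n/\sqrt{I_0}\ge\sqrt{I_0}-o(1)$, as required. ∎

### B.9 Proof of Theorem 4.6

**Part (a).** Suppose first that $\eta>0$. Assumption 2.3 gives $\mathbb E\phi\phi^\top\succeq I/(8C_0^2)$. The information matrix $V_{\rm pre}$ of the preassigned units is therefore eventually at least $\eta I/(16C_0^2)$. On these units take
$$w_t=c\,a_t^\top V_{\rm pre}^{-1}q,\qquad c=\frac{\sqrt\eta}{4C_0},$$
and take $w_t=0$ elsewhere. These weights are predictable, with $\sum_tw_ta_t=cq$ and $\sum_tw_t^2\le1$.

Suppose next that $\zeta>0$. By (8), the information matrix $V_k$ of each freely chosen batch is at least $vI$, where $v=m\zeta^2/(32C_0^2B)$. On the free units of round $k$ take
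$$w_t=\frac cK\,a_t^\top V_k^{-1}q,\qquad c=\sqrt{Kv},$$
and take $w_t=0$ elsewhere. Again $\sum_tw_ta_t=cq$ and $\sum_tw_t^2\le1$. Here $c^2\to(1-\eta)\zeta^2/(32C_0^2)$.

The larger of $\eta$ and $(1-\eta)\zeta^2$ is at least $(\eta+\zeta^2)/4$. Use the corresponding construction. Its matrix bound also verifies Assumption 2.2, so Theorem 4.3 proves (a).

**Part (b).** Apply Lemma B.2 with $t=0$, $u=q$ and any unit vector $u'\perp q$. The resulting martingale is bounded and has $q^\top\lambda_K=1$. The free units contribute at most $C^2(m/N)^2$ to $J$. The preassigned units contribute at most $(1+D^2)Kn_0/B$. Thus $\limsup J\le C'(\eta+\zeta^2)$.

Let $s$ be any finite number greater than $\liminf_B\bar s_B$. Along a subsequence, the constant profile $s$ meets the hypothesis of Proposition 4.2(b) with $\varepsilon\to0$. Hence
$$c_*/s\le\sqrt{C'(\eta+\zeta^2)} .$$
This is the stated lower bound. If $\eta=\zeta=0$, no such finite $s$ exists, so $\bar s_B\to\infty$. ∎
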